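# Universal domination by Bayes estimators under an uncertain convex constraint

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $X\sim N_p(\theta,\sigma^2I)$, with $\theta$ restricted to a convex set $C$. We study the posterior mean for the flat prior on $C+\alpha$, where the position $\alpha\sim N_p(0,\tau^2I)$ of the constraint is uncertain. Once $\tau/\sigma$ exceeds an absolute constant, its error is stochastically smaller than that of $X$, for all $p$, all $C$ and all $\theta\in C$. A single Bayes estimator thus improves on $X$ under every loss that increases with distance, and recenters the usual confidence ball validly at every level. In high dimension the sharp threshold is $\tau=\sigma$. Uncertainty is indispensable, since no prior carried by $C$ has a posterior mean with this property.

## 1. Introduction

Let $X\sim N_p(\theta,\sigma^2I)$ with $\sigma$ known. Let $\theta\in C$, where $C\ne\mathbb R^p$ is closed and convex with nonempty interior. The posterior mean for the flat prior on $C$ dominates $X$ under squared error loss. This is due to Katz (1961) for a half-line and to Hartigan (2004) in general. O'Hagan and Leonard (1976) proposed treating the constraint itself as uncertain. For a half-line with a normally distributed endpoint, Marchand and Nicoleris (2018) showed that squared error domination survives, and they asked about doubly bounded and multivariate versions and their frequentist performance.

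We show that uncertainty about the constraint yields a frequentist guarantee which certainty cannot. Following Hwang (1985), say that $\delta$ *universally dominates* $X$ on $C$ if
$$P_\theta(|\delta(X)-\theta|\le t)\ \ge\ P_\theta(|X-\theta|\le t)\qquad\text{for all }t>0,\ \theta\in C,$$
with strict inequality somewhere. Then $\delta$ is at least as good as $X$ under every loss $\ell(|d-\theta|)$ with $\ell$ nondecreasing.

Without a constraint, universal domination is impossible in every dimension (Brown and Hwang, 1989). With one, projection onto $C$ achieves it, and coordinatewise versions are known for order restrictions (Kelly, 1989; Hwang and Peddada, 1994). These estimators are not Bayes. The univariate Bayes improvements of Marchand and Strawderman (2005) cover general losses, but there the estimator changes with the loss.

Let $\delta_\tau$ be the posterior mean for the prior
$$\pi(\theta\mid\alpha)=\mathbb I_{C+\alpha}(\theta),\qquad \alpha\sim N_p(0,\tau^2I),\quad\tau>0. \tag{1}$$
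Our findings are as follows.

**(I)** There is an absolute constant $K$ such that $\delta_\tau$ universally dominates $X$ for all $p$ and $C$ whenever $\tau\ge K\sigma$.

**(II)** The condition $\tau\ge\sigma$ suffices for every $C$ in all sufficiently high dimensions, and for products of intervals in every dimension. Each fixed $\tau<\sigma$ fails in all sufficiently high dimensions.

**(III)** No posterior mean for a prior carried by $C$ universally dominates $X$, whatever $p$ and $C$ are.

Section 2 contains the posterior identities, the negative results, and the exact threshold for a class of concave losses. Section 3 proves universal domination. Section 4 states what remains open.

## 2. Posterior analysis and the need for uncertainty

### 2.1. Basic identities

In all proofs we rescale so that $\sigma=1$. When evaluating $\delta_\tau$ at a point of $C$, we translate that point to $0$. Write $\gamma$ and $\phi$ for the $N_p(0,I)$ law and density, and put $b=1/(1+\tau^2)$. Thus $\tau\ge\sigma$ means $b\le1/2$.

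The marginal density under (1) is $m(x)=P\{N_p(x,I/b)\in C\}$. Set
$$v=-\nabla\log m(x),\qquad H=\nabla v,\qquad T=\operatorname{tr}H,\qquad y=\delta_\tau(x)=x-v,\qquad a=y\cdot v .$$
If $\zeta$ has the $N_p(x,I/b)$ law conditioned on $C$, then
$$v=b(x-E\zeta),\qquad H=bI-b^2\operatorname{Cov}(\zeta). \tag{2}$$
Part (b) below is the inequality behind Hartigan's theorem, applied at variance $1/b$.

**Lemma 1.** *Suppose that $0\in C$.*

*(a) $0\le H\le bI$.*

*(b) $bE\,\zeta\cdot(\zeta-x)\le p$, or equivalently*
$$T\ \ge\ |v|^2-b\,x\cdot v\ =\ (1-b)|v|^2-ba. \tag{3}$$
*Equality holds if $C$ is a cone with vertex $0$.*

*(c) The average of $m$ over any sphere centered at $0$ is at most $m(0)$.*

**Proof.** Part (a) follows from (2) and the log-concavity of $m$ (Prékopa's theorem). The quantity
$$\lambda^p\int_Ce^{-b|\lambda z-x|^2/2}\,dz=\int_{\lambda C}e^{-b|z-x|^2/2}\,dz$$
is nondecreasing in $\lambda$, and is constant for a cone. Differentiating at $\lambda=1$ and using (2) gives (b). Finally, (3) says that $\operatorname{div}(e^{b|x|^2/2}\nabla m)\le0$, so (c) follows from the divergence theorem. ∎

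By (a), the map $x\mapsto y$ is a diffeomorphism of $\mathbb R^p$. Write its inverse as $x=y+V(y)$, so that $V(y)=v$. The matrix $W=\nabla V=H(I-H)^{-1}$ is symmetric and nonnegative, so $V=\nabla w$ for a convex function $w$. When $b\le1/2$, part (a) and inequality (3) at $y=0$ give
$$0\le W\le2bI\le I,\qquad |V(y)|\le\sqrt{2bp}+2b|y|. \tag{4}$$
At $\theta=0$, the density of $\delta_\tau(X)$ with respect to $\gamma$ is
$$g(y)=e^{-a-|v|^2/2}\det(I+W)=e^{-a-|v|^2/2}/\det(I-H). \tag{5}$$

### 2.2. Priors carried by the constraint set

**Theorem 1.** *Let a proper or improper prior be carried by $C$ and have an everywhere finite marginal density. Its posterior mean $\delta$ does not universally dominate $X$ on $C$.*

**Proof.** If the prior is carried by a hyperplane, domination fails at each $\theta\in C$ off that hyperplane. Otherwise $\delta$ is injective, and its Jacobian is the positive definite posterior covariance $\Sigma(x)$. At $\theta=\delta(x)\in C$,
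$$\lim_{t\to0}\frac{P_\theta(|\delta(X)-\theta|\le t)}{P_\theta(|X-\theta|\le t)}=\frac{e^{-|x-\theta|^2/2}}{\det\Sigma(x)} .$$

Choose coordinates with $C\subset\{\theta_1\ge0\}$ and take $x=(-\lambda,0,\dots,0)$, $\lambda>0$. Fix a compact set on which the prior is not carried by a hyperplane. On this set, the posterior at $x$ is at least $e^{-k\lambda}$ times the posterior at $0$, for a constant $k$. Hence $\Sigma(x)\ge ce^{-k\lambda}I$ for some $c>0$. The limit above is therefore at most $c^{-p}e^{pk\lambda-\lambda^2/2}$, which is below $1$ for large $\lambda$. ∎

### 2.3. The threshold $\tau=\sigma$

The next lemma computes relative entropy through a monotone change of variables, as in Talagrand (1996). It is used again in Section 3.

**Lemma 2.** *Let $0\in C$, $b\le1/2$ and $0<r\le1$. Let $Q_r$ be the law of $x$ when $z=y+rV(y)$ is $N_p(0,rI)$. With expectations under $Q_r$,*
$$\mathrm{KL}(Q_r\|\gamma)+\frac{1-r}{2r}E|y|^2\ \le\ \frac p2\log\frac1r-\frac{r^2(1-r)}6E|v|^2. \tag{6}$$

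**Proof.** We have $\partial z/\partial x=I-(1-r)H$ and
$$|x|^2+\frac{1-r}r|y|^2=\frac{|z|^2}r+(1-r)|v|^2.$$
The left side of (6) therefore equals
$$\frac p2\log\frac1r+E\Big[\frac{1-r}2|v|^2+\log\det\{I-(1-r)H\}\Big]\le\frac p2\log\frac1r+(1-r)E\Big[\frac{|v|^2}2-T\Big].$$
Put $k=1-b+br$. Since $\partial v/\partial z\le H/k$, Stein's identity gives $E\,z\cdot v\le rET/k$. Inequality (3) reads $T\ge k|v|^2-bz\cdot v$. Hence $ET\ge\frac{k^2}{k+br}E|v|^2$, and
$$\frac{k^2}{k+br}=1-b+\frac{b^2r^2}{k+br}\ge1-b+\frac23b^2r^2\ge\frac12+\frac{r^2}6 .\qquad∎$$

**Theorem 2.** *(a) If $\tau\ge\sigma$, then for all $p$, $C$, $\theta\in C$ and $\lambda>0$,*
$$E_\theta\,e^{-\lambda|\delta_\tau(X)-\theta|^2}>E_\theta\,e^{-\lambda|X-\theta|^2}. \tag{7}$$

*(b) If $\tau<\sigma$, then for every sufficiently large $p$ there is a circular cone $C$ at whose vertex (7) is reversed for large $\lambda$. In particular, $\delta_\tau$ does not universally dominate $X$ on this cone.*

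**Proof.** (a) Write $\lambda=(1-r)/(2r)$. By Jensen's inequality, the logarithm of the left side of (7) is at least $-\lambda E_{Q_r}|y|^2-\mathrm{KL}(Q_r\|\gamma)$. Since $v\not\equiv0$, Lemma 2 shows that this exceeds $\frac p2\log r$, the logarithm of the right side.

(b) Now $1/2<b<1$. Take $C=\{\theta:\theta_1\ge|\theta|\cos\vartheta\}$ with $0<\vartheta\le\pi/2$. The point $x_0=\delta_\tau^{-1}(0)$ is the fixed point of the contraction $v$. It lies on the axis and depends continuously on $\vartheta$. By symmetry, $H(x_0)=\operatorname{diag}(k_1,k,\dots,k)$, and $k=0$ when $\vartheta=\pi/2$.

At $x_0$ we have $E\zeta=-(1-b)x_0/b$, so Lemma 1(b) gives $bE|\zeta|^2\le p$. By (2), $k\ge b(1-2\sin^2\vartheta)$. Some $\vartheta$ therefore gives $k=2b-1$. For this cone, (3) gives $|v|^2=T/(1-b)$ at $x_0$. With $z=1/\{2(1-b)\}>1$, formula (5) yields
$$\log g(0)\le-\log(1-b)-(p-1)(z-1-\log z).$$
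This is negative for large $p$. As $\lambda\to\infty$, the ratio of the two sides of (7) tends to $g(0)$. ∎

**Remark 1.** Mixing (7) over $\lambda$ gives strict domination under $|d-\theta|^q$ for all $0<q<2$. Squared error does not detect the threshold. Indeed, (3) and Stein's identity give $E|v|^2\le(1+b)ET$, so the risk difference $E|v|^2-2ET$ is nonpositive for every $\tau$.

## 3. Universal domination by hierarchical Bayes estimators under the restriction $\theta\in C$

A comparison of Laplace transforms does not order distribution functions, so (7) is not enough for our purpose. We shall use a decomposition of the event $|\delta_\tau(X)|>t$ into half-lines, in the spirit of the classical tube formulas.

Assume that $0\in C$ and $b\le1/2$, and put $n=p-1$. Let $\chi$ have the law of $|X|$ at $\theta=0$, with distribution function $F$ and density $f(u)\propto u^ne^{-u^2/2}$. Define
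$$\mu(s)=E(\chi\mid\chi>s),\qquad A_t=\{x:|\delta_\tau(x)|\le t\},\qquad D(t)=\gamma(A_t)-F(t).$$

For fixed $t>0$ and a unit vector $\omega$, evaluate $v,a,H,T,W,g$ at $y=t\omega$. Write $\langle\cdot\rangle$ for the uniform average over $\omega$. Let $w_1,\dots,w_n$ be the eigenvalues of the compression of $W$ to $\omega^\perp$, and set
$$\xi=\omega\cdot v=\frac at,\qquad h_0=\omega'H\omega,\qquad h_i=\frac{w_i}{1+w_i},$$
$$L_u=e^{-u\xi-|v|^2/2}\prod_{i=1}^n\Big(1+\frac{tw_i}u\Big).$$
All of $h_0,\dots,h_n$ lie in $[0,b]$. The function $u\mapsto L_u$ is log-convex, hence convex. Since $H=W(I+W)^{-1}$, Jensen's inequality applied to diagonal entries gives
$$T\le h_0+h_1+\dots+h_n. \tag{8}$$

Finally, let $\hat y(x)$ minimize $\frac12|y-x|^2+w(y)$ over $|y|\le t$. This is a proximal map, so it is 1-Lipschitz.

**Lemma 3.** *(a) The half-lines $\{u\omega+V(t\omega):u>t\}$ partition the complement of $A_t$. On each of them $\hat y=t\omega$, and*
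$$1-\gamma(A_t)=\int_t^\infty\langle L_u\rangle f(u)\,du .$$

*(b) $D'(t)=f(t)(\langle g\rangle-1)$, and $g=L_t/(1-h_0)$.*

*(c) With $\kappa=\mu(0)^2/t^2$, we have $\langle G_\epsilon\rangle\le1$ for every $\epsilon>0$, where*
$$G_\epsilon=e^{-\kappa\epsilon a-\kappa\epsilon^2|v|^2/2}\prod_{i=1}^n(1+\epsilon w_i).$$

**Proof.** The unconstrained minimizer of $\frac12|y-x|^2+w(y)$ is $\delta_\tau(x)$. The Lagrange condition for $\hat y$ therefore gives the partition.

The map $(u,\omega)\mapsto u\omega+V(t\omega)$ is injective on all of $u>0$. To see this, take the inner product of a difference of two values with $\omega-\omega'$ and use the monotonicity of $V$. The Jacobian of this map is $\prod(u+tw_i)$, and $\phi(u\omega+v)=\phi(u\omega)e^{-u\xi-|v|^2/2}$. This proves (a).

Part (b) follows from (5) and the cofactor formula
$$1-h_0=\omega'(I+W)^{-1}\omega=\frac{\prod(1+w_i)}{\det(I+W)}.$$

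For (c), repeat the change of variables with $\lambda V$ in place of $V$, over all $u>0$. The image has Gaussian measure at most $1$, so
$$\Big\langle E\Big[e^{-\lambda\chi\xi-\lambda^2|v|^2/2}\prod(1+\lambda tw_i/\chi)\Big]\Big\rangle\le1 .$$
The integrand is convex in $\chi$. Apply Jensen's inequality and take $\lambda=\epsilon\mu(0)/t$. ∎

**Theorem 3.** *There are absolute constants $K\ge1$ and $p_0$ such that $\delta_\tau$ universally dominates $X$ on $C$ in each of the following cases:*

*(a) $\tau\ge K\sigma$, with $p$ and $C$ arbitrary;*

*(b) $\tau\ge\sigma$ and $p\ge p_0$, with $C$ arbitrary;*

*(c) $\tau\ge\sigma$ and $C$ is a product of intervals, bounded or not, with $p$ arbitrary.*

*In each case, the two error distributions differ at every $\theta\in C$.*

**Proof.** The last assertion follows from (7), so it remains to show that $D\ge0$. Call $t>0$ *critical* if $D(t)<0$ and $D'(t)<0$. Since $D(0)=0$, a critical point exists whenever $D$ takes a negative value. We establish four claims for $b\le1/2$.

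**(i)** If $p=1$, then $D\ge0$.

**(ii)** There are absolute constants $t_1,K_1$ such that every critical $t$ with $t\ge t_1$ and $t^2\ge0.94p$ satisfies
$$\frac t{\mu(t)-t}\le K_1\min\Big(\frac{t^2}p,\frac1b\Big). \tag{9}$$

**(iii)** There is an absolute constant $p_0$ such that no critical point exists when $p\ge p_0$.

**(iv)** For each $p$ there is $b_p>0$ such that no critical point exists when $b\le b_p$.

Claim (iii) gives (b). Together with (iv) for the finitely many $p<p_0$, it gives (a). For a product of intervals, $\delta_\tau$ acts on each coordinate separately and the coordinate errors are independent, so (i) gives (c).

**Proof of (i).** Let $\Phi$ be the standard normal distribution function and put $\mathcal E(y)=\Phi(y+V(y))-\Phi(y)$. Then $D(t)=\mathcal E(t)-\mathcal E(-t)$. It suffices to show that $e^{(1+b)y^2/2}\mathcal E(y)$ is nondecreasing.

Fix $y$ and define
$$q(u)=e^{-yu-u^2/2},\qquad k(u)=\{(1-b)u^2-byu\}_+,$$
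$$\varphi(u)=\frac{q(u)}{1-k(u)}-1+(1+b)y\int_0^uq .$$
By (3) and convexity, $k(u)\le k(v)\le H\le b$ for $u$ between $0$ and $v$. Hence
$$\mathcal E'(y)+(1+b)y\,\mathcal E(y)\ge\phi(y)\varphi(v).$$
We show that $\varphi(v)\ge0$. By symmetry and continuity we may take $y>0$.

Where $k>0$, differentiation gives $\varphi'=qS/(1-k)^2$ with
$$S=(1-2b)u-k\{(1+2b)y-u-(1+b)yk\}.$$
For $u<0$ we have $S<0$, so $\varphi(u)\ge\varphi(0)=0$. For $0\le u\le u_0=2by$, put $B(u)=byu-u^2/2\ge0$. Integration by parts gives
$$\varphi(u)=q(u)\Big\{B(u)+\frac{k(u)}{1-k(u)}\Big\}+\int_0^u(y+z)B(z)q(z)\,dz\ \ge0. \tag{10}$$
For $u>u_0$, use $(1+b)y\ge(1+2b)y-u$ and $k(1-k)\le b(1-b)$ to obtain
$$-S\le k(1-k)(u_0+dy-u),\qquad d=\frac{3b-1}{1-b}.$$
If $b\le1/3$, then $S\ge0$ and we are done.

Suppose that $b>1/3$, and let $J=(1-k)\varphi/q$. The inequality $J\ge1$ is equivalent to $(1+b)y\int_0^uq\ge1$, so it persists once it holds. While $0\le J\le1$,
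$$J'=\frac{(1-J)S}{1-k}+(1+b)y(1-k)J\ \ge\ -k(u)\,(u_0+dy-u)_+ .$$
By (10), either $J(u_0)\ge1$ or
$$J(u_0)>\int_0^{u_0}(y+z)B(z)\,dz=\tfrac23b^3(1+b)y^4 .$$
Since $d\le2b$, the total possible decrease of $J$ in the second case is at most
$$\begin{aligned}
&y^4d^2\int_0^1(2b+dz)\{b(1-2b)+(3b-1)z\}(1-z)\,\mathrm dz\\
&\qquad\le2bd^2y^4\Big\{\frac{2b(1-2b)}3+\frac{3b-1}4\Big\}\le\frac{bd^2y^4}4\le\frac23b^3(1+b)y^4 .
\end{aligned}$$
For the last two inequalities, note that the expression in braces and $d^2/\{b^2(1+b)\}$ both increase on $[1/3,1/2]$, ending at $1/8$ and $8/3$. Thus $J$ stays positive, and (i) follows.

**Proof of (ii).** Put
$$s=\frac{5t}4,\qquad \Lambda=\frac{\mu(s)}t,\qquad U=E(L_\chi\mid\chi>s).$$
We bound $\langle U\rangle$ from above by Lemma 3(c), and from below by convexity.

*A bound on $U$.* If $t_1$ is large enough, then $1.25\le\Lambda\le1.251$ and
$$\log U\le-\Lambda a-0.495|v|^2+\sum_{i=1}^n\log(1+\tfrac45w_i). \tag{11}$$
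Indeed, for $\xi'\ge-t/4$, the density proportional to $e^{-\xi'u}f(u)$ on $(s,\infty)$ has logarithmic derivative at most $-t/10$. Under it, $u-s$ is stochastically smaller than an exponential variable of rate $t/10$. Taking $\xi'=0$ gives the bound on $\Lambda$. For $\xi\ge-t/4$, Taylor's formula gives
$$\log E(e^{-\xi\chi}\mid\chi>s)\le-\mu(s)\xi+100\,\xi^2/t^2,$$
and (11) follows.

Now let $\xi=-zt$ with $z>1/4$. The function $\psi(u)=\log\{L_uf(u)\}$ satisfies $\psi''\le-1$. By (8) and (3),
$$s\psi'(s)=n-s^2-s\xi-\sum\frac{tw_i}{s+tw_i}\le p-t^2\Big[\frac{25}{16}-\frac54z+\frac45\{(1-b)z^2+bz\}\Big].$$
The bracket is affine in $b$, and exceeds $1.07$ for all $z$ at both $b=0$ and $b=1/2$. Thus $\psi'(s)\le0$, and
$$U\le\frac{2L_sf(s)}{1-F(s)}\le2(s+1)L_s .$$
Since $|v|^2>t^2/16$ and $-s\xi\le-\Lambda a$, this again gives (11).

*Comparison with $G_\epsilon$.* For $\beta\ge0$, put
$$\epsilon=1+\beta,\qquad l=\log(1+b\beta),\qquad \nu=\frac15+\frac lb\le\epsilon .$$
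We have $p/(2t^2)\le\kappa\le1/0.94$. By continuity, we can choose $\beta$ so that
$$\kappa\epsilon+0.99\,b\nu=\Lambda.$$
Then $\nu\le3\min(t^2/p,1/b)$ and $\kappa\epsilon\le\frac54-b\nu+0.015$.

The bounds $2b\beta/(2+b\beta)\le l\le b\beta$ give
$$\begin{aligned}
2(1-b)\nu+1-(\tfrac54-b\nu)\epsilon&=\frac{(2+b\beta)l}b-\frac54\beta-l+\frac{b\beta}5+\frac3{20}-\frac b5\\
&\ge\frac7{20}\beta+\frac1{20}\ge\frac\epsilon{20}.
\end{aligned}$$
Consequently $\kappa\epsilon^2/2-0.495\le0.99(1-b)\nu$. Since $h_i\le b$, we also have
$$\log\frac{1+\epsilon w_i}{1+\frac45w_i}=\log(1+\beta h_i)-\log(1-h_i/5)\ge\nu h_i .$$
Combining these facts with (11), (8) and (3), we obtain
$$\log(G_\epsilon/U)\ge0.99\,\nu\{ba-(1-b)|v|^2\}+\nu(T-h_0)\ge\nu(T/100-h_0).$$

If $a\le-100$, then $T\ge100b\ge100h_0$, so $U\le G_\epsilon$. If $a>-100$, then
$$U\le L_t\,E(e^{100(\chi-t)/t}\mid\chi>s)\le2e^{25}L_t,$$
and $U\le G_\epsilon+\nu h_0U$. In both cases $U\le G_\epsilon+2e^{25}\nu h_0L_t$.

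*Use of criticality.* Since $D'(t)<0$, Lemma 3(b) gives $\langle h_0L_t\rangle<1-\langle L_t\rangle$. By Lemma 3(c),
$$\langle U\rangle-\langle L_t\rangle\le(1+2e^{25}\nu)(1-\langle L_t\rangle).$$
On the other hand, $(\langle L_u\rangle-\langle L_t\rangle)/(u-t)$ is nondecreasing in $u$. Average it with weight $(u-t)f(u)$, first over $(s,\infty)$ and then over $(t,\infty)$. Lemma 3(a) and $D(t)<0$ give
$$\frac{\langle U\rangle-\langle L_t\rangle}{\mu(s)-t}\ge\frac{1-\langle L_t\rangle}{\mu(t)-t}.$$
As $\mu(s)-t\ge t/4$ and $1-\langle L_t\rangle>0$, these two inequalities prove (9).

We record two consequences. If $t^2\ge2p$, then $\mu(t)-t\le2/t$, so
$$p\le2K_1\ \text{ and }\ bt^2\le2K_1\quad\text{for every critical }t\ge\max(t_1,\sqrt{2p}). \tag{12}$$
Also, $\mu(t)-t\le(\sqrt p-t)_++1$, because $(\log f)''\le-1$ and $f$ decreases beyond $\sqrt p$. Inserting this in (9) when $0.94p\le t^2\le2p$, we find an absolute $c_0\in(0,1)$ such that
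$$t^2\le(1-c_0)n\quad\text{for every critical $t$, once $p$ is large.} \tag{13}$$

**Proof of (iii).** Let $p$ be large and let $t$ be critical. We first show that $|V(t\omega)|$ is of order $\sqrt p$ for most $\omega$. We then contradict this using Lemma 2.

*The displacement must be large.* Put
$$\epsilon=\frac{(1+b)t^2}{n+bt^2},\qquad s=\frac t\epsilon .$$
Then $1-\epsilon\ge2c_0/3$ by (13), and $n/s^2=\epsilon(1+b-b\epsilon)$. Let $c_1<c_0/2$ be a small absolute constant.

If $|v|\le c_1s$, the half-line indexed by $\omega$ starts inside the sphere $|x|=s$. It meets that sphere once, at
$$u=\sqrt{s^2-|v|^2+\xi^2}-\xi>t.$$
Along the half-line, $d|x|/du=(u+\xi)/|x|$. The map from $\omega$ to the point of intersection therefore has Jacobian
$$j=\frac s{u+\xi}\prod_{i=1}^n\frac{u+tw_i}s$$
with respect to the uniform probability measures. By Lemma 3(b) and (8),
$$\log\frac jg\le\log\frac s{u+\xi}+n\log\frac us+a+\frac{|v|^2}2-\Big(1-\frac tu\Big)T .$$

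Expand in $|v|/s\le c_1$, noting that $t/u=\epsilon\{1+\xi/s+O(|v|^2/s^2)\}$, and apply (3). With absolute implied constants,
$$\begin{aligned}
\log\frac s{u+\xi}&=O(\epsilon|v|^2/n),\\
n\log\frac us&=-(1+b-b\epsilon)\big(a+\tfrac12\epsilon|v|^2\big)+O(c_1\epsilon|v|^2),\\
\Big(1-\frac tu\Big)T&\ge(1-\epsilon)\{(1-b)|v|^2-ba\}+b\epsilon^2\xi^2+O(c_1\epsilon|v|^2).
\end{aligned}$$
The terms in $a$ cancel, leaving
$$\log\frac jg\le-(1-\epsilon)\Big(\frac12-b+\frac{b\epsilon}2\Big)|v|^2+O\Big(c_1+\frac1n\Big)\epsilon|v|^2\le-\frac{c_0}{10}\epsilon|v|^2 .$$
The last step uses $\frac12-b+\frac{b\epsilon}2\ge\frac\epsilon4$, and holds for $c_1$ small and $n$ large. Thus $g\ge j$ when $|v|\le c_1s$. Since $\epsilon s^2\ge2n/3$, we also have $g\ge2j$ when $c_1s/2<|v|\le c_1s$ and $n$ is large.

Let $Z$ be uniform on $|x|=s$, and let $M(x)=|V(\hat y(x))|$, a 1-Lipschitz function. Let $P_1,P_2,P_3$ be the probabilities that $M(Z)$ lies in $[0,c_1s/2]$, $(c_1s/2,c_1s]$ and $(c_1s,\infty)$. A point of this sphere that belongs to $A_t$ has $M\ge s-t>c_1s$. So every point with $M\le c_1s$ lies on one of the half-lines just considered, and
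$$1>\langle g\rangle\ge P_1+2P_2 .$$

Suppose that $P_1\ge1/2$. Let $\psi$ be $2M/(c_1s)-1$, truncated to $[0,1]$. It vanishes with probability at least $1/2$, so the Poincaré inequality on the sphere gives
$$P_3\le E\psi^2\le2\operatorname{Var}\psi\le\frac{2s^2}nE|\nabla\psi|^2\le\frac8{nc_1^2}P_2\le P_2 .$$
Then $P_1+2P_2\ge1$, a contradiction. Hence $P_1<1/2$.

Since $M(s\omega+V(t\omega))=|V(t\omega)|$, we have $M(s\omega)\le2|V(t\omega)|$. Also $s\ge2n/(3t)$. It follows that
$$|V(t\omega)|>\frac{c_1n}{6t}\ge\frac{c_1\sqrt n}6\qquad\text{for more than half of all }\omega. \tag{14}$$
By (4), $|V(t\omega)|\le2\sqrt p$. Thus (14) also keeps $t^2/p$ bounded away from $0$.

*The displacement cannot be large.* Suppose that critical points exist along a sequence $p\to\infty$, with $b$ and $C$ varying. Passing to a subsequence, assume that $t^2/p\to\rho\in(0,1)$. With $\mathcal I(z)=z-1-\log z$, Chernoff's bound gives
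$$\gamma(A_t)<F(t)\le e^{-p\,\mathcal I(t^2/p)/2}\to0 .$$

Under $Q_r$, the vector $y$ is a 1-Lipschitz function of $z\sim N_p(0,rI)$, so $\operatorname{Var}|y|\le1$. The mean $E|y|$ is continuous in $r$ and tends to $0$ with $r$. At $r=1$ we have $Q_1=\gamma$, and $E|y|>t-p^{1/4}$, since otherwise Chebyshev's inequality would give $\gamma(A_t)\to1$.

Choose $r$ with $E|y|=t-p^{1/4}$. Then $Q_r(A_t)\to1$, and
$$\mathrm{KL}(Q_r\|\gamma)\ge Q_r(A_t)\log\frac1{\gamma(A_t)}-\log2\ge\frac p2\{\mathcal I(\rho)-o(1)\}.$$
Put $\rho'=(t-p^{1/4})^2/p$, so that $\rho'\to\rho$ and $E|y|^2\ge\rho'p$. Lemma 2 gives
$$\mathrm{KL}(Q_r\|\gamma)\le\frac p2\{\mathcal I(\rho')-\mathcal I(\rho'/r)\}-\frac{r^2(1-r)}6E|v|^2 .$$
These two bounds force $r\to\rho$, and then $E|v|^2=o(p)$. Since $V$ is 1-Lipschitz and $|z-y|\le|v|$,
$$|V(tz/|z|)|\le2|v|+\big||z|-t\big|=o(\sqrt p)\quad\text{in probability}.$$
The direction $z/|z|$ is uniform, so this contradicts (14) and proves (iii).

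**Proof of (iv).** Fix $p$. Suppose that critical points exist along a sequence $b\to0$, with $C$ varying. By (12), we may assume that $\sqrt b\,t\to\varrho<\infty$. Put
$$\Psi(\bar x)=\log m(0)-\log m(\bar x/\sqrt b).$$
At $\bar x=\sqrt b\,x$ we have $\nabla\Psi=v/\sqrt b$ and $\nabla^2\Psi=H/b$. By Lemma 1,
$$0\le\nabla^2\Psi\le I,\qquad|\nabla\Psi(0)|^2\le\Delta\Psi(0)\le p. \tag{15}$$

Up to sign, the third derivatives of $\Psi$ are third central moments of $\sqrt b\,\zeta$. This vector is log-concave with covariance at most $I$, so these moments are uniformly bounded. Along a subsequence, $\Psi$ therefore converges locally in $C^2$ to a convex function $\Psi_\infty$.

By (4), uniformly over $|y|\le t$,
$$|v|\to0,\qquad\|W\|\to0,\qquad\sqrt b\,x=\sqrt b\,y+o(1),\qquad a=\sqrt b\,y\cdot\nabla\Psi(\sqrt b\,x).$$

*Case 1: $\varrho>0$ and $\Psi_\infty$ is not linear on the ball of radius $\varrho$.* At $y=t\omega$,
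$$a\to a_\infty(\omega)=\varrho\omega\cdot\nabla\Psi_\infty(\varrho\omega)\ge\Psi_\infty(\varrho\omega).$$
Equality for all $\omega$ would make $\Psi_\infty$ linear on each radius. Being differentiable at $0$, it would then be linear on the ball. So the inequality is strict on a set of positive measure. Lemmas 3(a) and 1(c) now give
$$\frac{1-\gamma(A_t)}{1-F(t)}=\langle E(L_\chi\mid\chi>t)\rangle\longrightarrow\langle e^{-a_\infty}\rangle<\langle e^{-\Psi_\infty(\varrho\omega)}\rangle\le1 .$$
This contradicts $D(t)<0$.

*Case 2: $\varrho=0$, or $\Psi_\infty$ is linear on that ball.* If $\varrho>0$, then (15) shows that $\Psi_\infty$ vanishes on the ball. In either event, $a\to0$ and $t^2\|W\|\to0$ uniformly over $|y|\le t$.

For $0\le\epsilon\le1$, let $A^\epsilon$ be the image of $\{|y|\le t\}$ under $z=y+\epsilon V(y)$. Then $D(t)=\gamma(A^1)-\gamma(A^0)$. The derivative of $\gamma(A^\epsilon)$ in $\epsilon$ is the flux of $\phi(z)v$ through $\partial A^\epsilon$.

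Multiply this field by $e^{k(|y|^2-t^2)/2}$, with $k=1+\frac34b$. The factor equals $1$ on the boundary. Writing $W_\epsilon=\partial v/\partial z=W(I+\epsilon W)^{-1}$, the divergence theorem gives
$$\frac d{d\epsilon}\gamma(A^\epsilon)=\int_{|y|\le t}\Big[\operatorname{tr}W_\epsilon+\tfrac34ba-\epsilon|v|^2-k\epsilon\,v'W_\epsilon y\Big]e^{k(|y|^2-t^2)/2}\phi(z)\det(I+\epsilon W)\,dy .$$
We have $\operatorname{tr}W_\epsilon\ge T$. Since $\|W\|\le2T$, we also have
$$|v'W_\epsilon y|\le(t^2\|W\|)^{1/2}(2T)^{1/2}|v|=o(1)(T+|v|^2).$$
By (3), the bracket is therefore at least
$$\tfrac14T+(\tfrac34-\epsilon)|v|^2-o(1)(T+|v|^2).$$
Moreover, $\phi(z)\det(I+\epsilon W)=\{1+o(1)\}\phi(y)$ uniformly. Integrating over $\epsilon\in[0,1]$ yields
$$D(t)\ge\{\tfrac14-o(1)\}\int_{|y|\le t}(T+|v|^2)\,e^{k(|y|^2-t^2)/2}\phi(y)\,dy\ \ge0 .$$
This contradiction proves (iv), and with it the theorem. ∎

**Corollary 1.** *Assume any one of the conditions of Theorem 3.*

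*(a) For every $t$ and every $\theta\in C$, the ball of radius $\sigma t$ centered at $\delta_\tau(X)$ covers $\theta$ with probability at least $F(t)$.*

*(b) For every nondecreasing $\ell\ge0$, the risk of $\delta_\tau$ under $\ell(|d-\theta|)$ is at most that of $X$ on $C$. The inequality is strict everywhere on $C$ if $\ell$ is strictly increasing and $X$ has finite risk.*

*(c) If $C$ is a cone, then $\delta_\tau$ is minimax on $C$ simultaneously for all lower semicontinuous nondecreasing $\ell\ge0$ under which $X$ has finite risk.*

**Proof.** Parts (a) and (b) restate the stochastic ordering. For (c), $X$ is minimax on $\mathbb R^p$ for these losses. It remains minimax on any set having a sequence of translates that increases to $\mathbb R^p$ (Marchand and Strawderman, 2012, Theorem 1). A convex cone with nonempty interior is such a set. ∎

**Example 1.** For $C=[0,\infty)$ and $\sigma=1$, the estimator is $x+c\,\phi(cx)/\Phi(cx)$ with $c=\sqrt b$. Marchand and Nicoleris (2018) proved squared error domination for $0<c\le1$. Theorem 3 gives universal domination for $0<c\le1/\sqrt2$, and Theorem 1 excludes it for Katz's estimator, $c=1$. At $\theta=0$, recentering the usual 50% interval gives coverage of about $0.35$ with $c=1$, and about $0.54$ with $c=1/\sqrt2$.

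The same condition $\tau\ge\sigma$ covers a doubly bounded mean whose interval has an uncertain position, and any number of nonnegative means.

## 4. Concluding Remarks

For a normal mean in a convex set, a posterior mean can improve on $X$ under all distance-based losses at once only if its prior gives weight to violations of the constraint. Gaussian uncertainty about the position of the constraint is enough. The amount required is bounded independently of the dimension and of the set, and in high dimension the worst case requires exactly the noise level.

One range is left open. For $2\le p<p_0$ and $\sigma\le\tau<K\sigma$, universal domination is proved only for products of intervals, while general convex sets are covered only by the weaker comparison (7). The proof gives no useful numerical values for $K$ or $p_0$. We conjecture that $K=1$ works in every dimension. The case of unknown $\sigma$ also remains open.
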